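# How accurate must an approximation be to win a conditional game?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two approximate inference algorithms disagree by a constant about a marginal of a model with $n$ variables. One of them has log-error at most $\eta$ on every conditioned marginal. Eaton's conditional game identifies that one when $\eta$ is below about $1/n$. We prove that this is optimal among deterministic procedures which query the algorithms and evaluate the unnormalized model. With randomness the threshold becomes $\sqrt{(\log n)/n}$, above which $\exp(\Theta(n\eta^2))$ evaluations are necessary and sufficient. The exponent $1/2$ persists when the factor graph and both algorithms are given explicitly: at $\eta=n^{-1/2+\gamma}$ the comparison is NP-hard, with four states per variable and factors of arity four. All lower bounds allow conditioning in any order.

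## 1 INTRODUCTION

A good approximation is of limited use if nobody can tell it from a bad one. Eaton [1] proposed to settle disputes between approximations by a game in which variables are fixed one at a time. His guarantee requires the errors of the better player to be small when summed over all $n$ turns. On a model with a million variables, a player whose marginals are all correct to one percent is not promised a win, even against an opponent who confuses probability 0.01 with 0.99.

We ask whether a better game could remove this dependence on $n$. It cannot, and we determine how far the dependence can be reduced. For a constant disagreement, the largest error per marginal that can be tolerated at polynomial cost is as follows.

| Referee | Tolerable error | Proof |
|---|---|---|
| Deterministic, evaluates the model | order $1/n$ | [1] and Theorem 2 |
| Randomized, evaluates the model | order $\sqrt{(\log n)/n}$ | Theorems 1 and 3 |
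| Randomized, reads the factors and the players' code | $n^{-1/2+o(1)}$, unless NP = RP | Theorems 1 and 4 |

Theorem 1 is routine importance sampling. Our contribution is the three lower bounds.

## 2 BACKGROUND

Inference algorithms can be assessed using simulated data [2] or a trusted reference algorithm [3]. We assume neither. Disputes between competing provers are studied as refereed games [4], debate [5] and refereed learning [6]. In our setting the better player only reports marginals, and every report may be slightly wrong. Holland and Xue [7] obtain tight precision bounds for sum-check in the complementary situation, where the honest prover is exact and the verifier's evaluations are approximate.

The closest work concerns sampling with imperfect guidance. Sinclair and Jerrum [8] showed that rough estimates of conditioned partition functions suffice for efficient sampling; see also [9]. Zhu and Lu [10] prove an exponential lower bound for sampling guided by estimates that are only locally consistent. Their oracles answer queries about prefixes in a fixed order. Chatterjee and Diaconis [11] determine the cost of importance sampling itself. We know of no earlier tight bound on the accuracy needed to compare marginal oracles that accept arbitrary conditions. Section 3.2 explains why arbitrary conditions are the main difficulty.

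Several of our tools are borrowed. Mixture proposals are standard [12]. So is hiding a random component by deleting it wherever it is small, as in [7, 13]. Section 5 encodes spins in the phases of gadgets, as in Sly [14], using Curie–Weiss blocks in the manner of Simon and Griffiths [15]. Its evenly spread biases come from line attractors in neuroscience [16].

## 3 THE COMPARISON OF APPROXIMATIONS

A *model* is a strictly positive function $\psi$ of $n$ discrete variables, and $P=\psi/Z$. A *condition* $\sigma$ fixes some of the variables, and $Z_\sigma$ is the sum of $\psi$ over its completions. An *approximation*, or player, returns a strictly positive distribution $Q(x_i\mid\sigma)$ for each condition and each free variable. Its answers need not be mutually consistent. It is *$\eta$-accurate* if

$$\left|\log\frac{Q(x_i=a\mid\sigma)}{P(x_i=a\mid\sigma)}\right|\le\eta\qquad\text{for all }\sigma,i,a .$$

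Two approximations are *$\epsilon$-apart* if $|\log Q(x_i=a)-\log R(x_i=a)|\ge\epsilon$ for some unconditioned marginal. When $\epsilon>2\eta$, at most one is $\eta$-accurate.

A *referee* adaptively queries $Q$ and $R$, evaluates $\psi$ at complete assignments, and names a player. It *tolerates error $\eta$* on a pair if it names an $\eta$-accurate player in every model for which there is one. A randomized referee must do so with probability at least $2/3$.

Eaton's Theorem 3 says that his four-way score satisfies $S_4(R,Q)\ge\epsilon'-5\delta$, provided the absolute log-errors of $R$ sum to at most $\delta$ along every play and $Q$ has log-error at least $\epsilon'$ on an unconditioned marginal. Take $\delta=n\eta$ and $\epsilon'=\epsilon-\eta$. The conditional game is then a deterministic referee tolerating any error $\eta<\epsilon/(5n+1)$ on all $\epsilon$-apart pairs.

### 3.1 A randomized referee

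**Theorem 1.** *Let $4\eta\le\epsilon\le1$. A randomized referee tolerates error $\eta$ on all $\epsilon$-apart pairs, using $O(\epsilon^{-2}e^{n\eta^2})$ evaluations and $O(n)$ queries per evaluation.*

*Proof.* Fix $\sigma$. Let $q$ and $r$ be the distributions obtained by sampling the free variables in sequence from $Q$ and from $R$. Draw $x$ from $(q+r)/2$ and put $w=2\psi(x)/(q(x)+r(x))$, so that $\mathbb Ew=Z_\sigma$.

By symmetry, suppose $R$ is accurate. At one step, the ratio $p_a/r_a$ of true to reported probability lies in $[e^{-\eta},e^\eta]$ and has mean 1 under the reported distribution. Hence

$$\sum_a p_a^2/r_a\le1+(e^\eta-1)(1-e^{-\eta})\le e^{\eta^2}.$$

Summing out the variables from last to first gives

$$\mathbb Ew^2\le2Z_\sigma^2\sum_xP(x\mid\sigma)^2/r(x)\le2Z_\sigma^2e^{n\eta^2}.$$

Let $x_i=a$ be the disputed value. By Chebyshev's inequality, the stated number of samples estimates both $Z$ and $Z_{x_i=a}$ within factors $e^{\pm\epsilon/10}$, with probability at least $2/3$. This gives $\log P(x_i=a)$ within $\epsilon/5$. The player whose log-marginal is closer to this estimate is the accurate one. □

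### 3.2 Variable order

An obvious attempt at a lower bound lets a switch variable choose between an easy model and a model with a hidden mode, and has the players disagree about the switch. Free variable order defeats this attempt. The referee can leave the switch free while fixing other variables. The accurate player's log-odds for the switch then reveal the hidden model's conditioned log-partition functions within $2\eta$, with no accumulation of error. This is the guidance that the algorithm of [8] needs.

We must therefore create a large disagreement without giving the referee such a gauge. We make the players disagree about a continuous latent parameter on which the fixed variables carry information. Fixing $k$ variables may perturb the hidden part of the model by $k\eta$, but it also reduces the sensitivity of every marginal to $1/k$. The product stays at $\eta$. The next lemma supplies the factor $1/k$.

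**Lemma 1.** *Let $p$ be a density on an interval with $(\log p)''\le-\kappa<0$, and let $g$ be $L$-Lipschitz. Reweighting $p$ by $e^g$ moves its mean by at most $L/\kappa$.*

*Proof.* The reweighted density lies between the normalizations of $pe^{-L\theta}$ and $pe^{L\theta}$ in likelihood-ratio order, so its mean lies between theirs. The derivative in $\lambda$ of the mean under $pe^{\lambda\theta}$ is the variance. By the Brascamp–Lieb inequality [17], a density whose logarithm has second derivative at most $-\kappa$ has variance at most $1/\kappa$. □

## 4 LOWER BOUNDS FOR ALL GAMES

### 4.1 Two fixed players

Fix $b\in(0,1)$ and $K_0>0$, and let $0<K\le K_0$. Constants in this section may depend on $b$ and $K_0$. For $x\in\{\pm1\}^n$ define

$$Q(x)\propto\int_{-b}^be^{K\theta}\prod_i\frac{1+\theta x_i}2\,d\theta,\qquad R(x)\propto\int_{-b}^be^{-K\theta}\prod_i\frac{1+\theta x_i}2\,d\theta .$$

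The players report the exact conditionals of these distributions. They do not depend on the model, so we give the referee unlimited queries to them.

The two normalizers are equal, so $|\log(Q(x)/R(x))|\le2K$. Also

$$Q(x_i=a\mid\sigma)=\frac{1+a\,\mathbb E_Q[\theta\mid\sigma]}2\in\Big[\frac{1-b}2,\frac{1+b}2\Big],\tag{1}$$

and likewise for $R$. Thus small additive errors and small log-errors are equivalent up to constants.

If $\sigma$ fixes $k\ge1$ variables, the log-posterior of $\theta$ has second derivative at most $-k/4$. Lemma 1 gives

$$|Q(x_i=a\mid\sigma)-R(x_i=a\mid\sigma)|\le4K/k.\tag{2}$$

Without conditioning, $\mathbb E_Q\theta=-\mathbb E_R\theta=b\coth(Kb)-1/K=\Theta(K)$, so the players are $\Theta(K)$-apart. For example, with $b=0.99$ and $K=200$, every variable has $Q(x_i=1)>0.99$ and $R(x_i=1)<0.01$.

### 4.2 Deterministic referees

**Theorem 2.** *There are $c,C>0$ such that, for large $n$, every deterministic referee tolerating error $CK/n$ on $(Q,R)$ makes at least $e^{cn}$ evaluations in the worst case.*

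*Proof.* Put $c=\frac18\log\frac2{1+b}$. Choose $\alpha>0$ so that Hamming balls of radius $\alpha n$ contain at most $e^{cn}$ points. On the model $\psi=R$ the referee names $R$. Suppose it evaluates a set $S$ of fewer than $e^{cn}$ points. Define

$$F(x)=\max\Big(0,\,1-\frac{\operatorname{dist}(x,S)}{\alpha n}\Big)\log\frac{R(x)}{Q(x)},\qquad\psi'=Qe^F .$$

Since $\psi'=R$ on $S$, the referee also names $R$ on $\psi'$. We obtain a contradiction by showing that $Q$ is $O(K/n)$-accurate for $\psi'$. Let $\sigma$ fix $k$ variables.

(a) Suppose $k+1\le n/2$. The ratio of the true marginal to that of $Q$ is

$$\mathbb E_Q[e^F\mid\sigma,x_i=a]\,\big/\,\mathbb E_Q[e^F\mid\sigma].$$

Under either condition, (1) bounds the probability of each completion by $e^{-4cn}$. We have $|F|\le2K$, and $F$ is nonzero on at most $e^{2cn}$ points. Both expectations are therefore $1+O(Ke^{-2cn})$.

(b) Suppose $k+1>n/2$. By (1) and (2), applied with $n-1$ fixed variables, flipping one variable changes $\log(R/Q)$ by $O(K/n)$. It therefore changes $F$ by at most $L=O(K/n)$.

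Write $\mathbb E_\theta$ for expectation over independent signs of mean $\theta$. Passing from $Q$ to $\psi'$ reweights the posterior of $\theta$ by $G(\theta)=\mathbb E_\theta[e^F\mid\sigma]$, and

$$G'(\theta)=\tfrac12\sum_{j\text{ free}}\big(\mathbb E_\theta[e^F\mid\sigma,x_j=1]-\mathbb E_\theta[e^F\mid\sigma,x_j=-1]\big).$$

Each expectation on the right is within a factor $e^L$ of $G$. So $\log G$ is $O(nL)$-Lipschitz, and by Lemma 1 the posterior mean moves by $O(nL/k)=O(L)$. Given $\theta$ and $\sigma$, the probability that $x_i=a$ under $\psi'$ is within a factor $e^L$ of $(1+a\theta)/2$. The total error is $O(L)$. □

Since $K$ is proportional to the disagreement $\epsilon$, Eaton's tolerance $\epsilon/(5n+1)$ is optimal for deterministic referees up to a constant factor, for all $\epsilon\le1$.

### 4.3 Randomized referees

**Theorem 3.** *Fix $K$. There are $c,C>0$ such that, for large $n$ and $C\sqrt{(\log n)/n}\le\eta\le c$, every randomized referee tolerating error $\eta$ on $(Q,R)$ makes at least $e^{cn\eta^2}$ evaluations in the worst case.*

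*Proof.* Let $h\le(1-b)/2$ be a small constant multiple of $\eta$. For $s\in\{\pm1\}^n$, define $Q_s$ like $Q$, but give $x_i$ conditional mean $\theta+hs_i$ in place of $\theta$. Put

$$\tilde\psi_s=R+Q_s/h,\qquad\psi_s(x)=\begin{cases}R(x)&\text{if }Q_s(x)\le h^2R(x),\\ \tilde\psi_s(x)&\text{otherwise.}\end{cases}$$

(a) *$Q$ is $\eta$-accurate for every $\psi_s$.* Since $\psi_s\le\tilde\psi_s\le(1+h)\psi_s$, it suffices to prove error $O(h)$ for $\tilde\psi_s$. Let $\sigma$ fix $k$ variables. Given $\theta$, the likelihood ratio of $\sigma$ under $Q_s$ and $Q$ is $e^{g(\theta)}$, where

$$g(\theta)=\sum_{i\text{ fixed}}\log(1+u_i),\qquad u_i=\frac{hs_ix_i}{1+\theta x_i}.$$

Both $|g|$ and $|g'|$ are $O(kh)$. By Lemma 1 the posterior means differ by $O(h)$, so the conditioned marginals of $Q_s$ and $Q$ differ by $O(h)$.

A conditioned marginal of $\tilde\psi_s$ is a mixture of those of $R$ and $Q_s$. The weight of $R$ is at most $hR(\sigma)/Q_s(\sigma)\le he^{2K+O(kh)}$. If $k\le1/h$, this weight is $O(h)$. If $k>1/h$, then (2) puts the marginal of $R$ itself within $O(h)$ of that of $Q$.

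(b) *An evaluation rarely distinguishes $\psi_s$ from $R$.* Fix $x$, choose $s$ uniformly, and let $A_\pm=\sum_{i:x_i=\pm1}s_i$. We have $h/2\le|u_i|\le1/2$, and $\log(1+u)\le u-u^2/4$ in this range. With all variables fixed, it follows that for every $\theta$

$$g(\theta)\le\frac{h(|A_+|+|A_-|)}{1-b}-\frac{nh^2}{16}.$$

By Hoeffding's inequality, both $|A_\pm|$ are at most $(1-b)nh/64$ except with probability $4e^{-\Omega(nh^2)}$. In that case $Q_s(x)/R(x)\le e^{2K-nh^2/32}\le h^2$, provided $C$ is large. Hence $\psi_s(x)=R(x)$.

(c) Run a referee making at most $T$ evaluations on $R$ and on $\psi_s$, with the same coins. The run on $R$ is independent of $s$, so the two runs differ with probability at most $4Te^{-\Omega(nh^2)}$. Their verdicts must differ with probability at least $1/3$. This gives the bound on $T$. □

## 5 EXPLICIT FACTOR GRAPHS

The models above have one large factor, which the referee can only evaluate. We now let the referee read everything. Factors are specified by their rational logarithms, and players by circuits.

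**Theorem 4.** *Fix $0<\gamma<1/4$. The input is a factor graph on $n$ variables, with at most four states per variable and factors of arity at most four, together with players $Q$ and $R$. It is promised that some marginal exceeds $0.99$ under $Q$ and is below $0.01$ under $R$, and that one player is $n^{-1/2+\gamma}$-accurate. Deciding which one is NP-hard. The same holds for pairwise factor graphs at accuracy $n^{-1/4+\gamma}$.*

The proof occupies this section. We reduce from deciding whether a graph $(V,E)$ on $m$ vertices has an independent set of size $r$, where $1\le r\le m$. For a large integer constant $p$, set

$$\rho=m^{-p},\qquad B=\begin{cases}\rho^{-2}&\text{(arity four)}\\12\rho^{-4}&\text{(pairwise)}\end{cases},\qquad N=(2m+1)B,\qquad D=m^5 .$$

We assume $m$ is large given $p$, so that $\log(B+1)\le m$. Write $f\lesssim g$ if $f\le m^Cg$ with $C$ independent of $p$. We will have $n\lesssim B$. It therefore suffices to construct a player with error $\lesssim\rho$, and then take $p$ large.

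Call a random variable $X$ *tame* if $\mathbb E\exp(|X|/m^C)\le2$ for such a $C$. By convexity, a sum of $\lesssim1$ uniformly tame variables, with coefficients of size $\lesssim1$, is tame. For large $p$, Jensen's inequality gives the following fact.

$(\ast)$ *If $X-x^*$ is tame and $\log\phi$ has Lipschitz constant $\lesssim\rho$, then $|\log\mathbb E\phi(X)-\log\phi(x^*)|\lesssim\rho$.*

Every variable will have a binary *tag* $t_i$. Some variables, the *carriers*, also hold a *bit* $y_i$, and so have four states. Tags and bits take values $\pm1$. The bits encode the graph, and the tags display the answer. A referee cannot fix a bit without fixing its tag.

### 5.1 Tags

Take one tag for each pair of a weight $v_i\in\{1,m\}$ and a bias $b_i\in\{-m,-m+1/N,\dots,m\}$. Thus $n=2(2mN+1)$. The carriers are the $N$ variables with weight 1 and bias in $(0,1]$. Put

$$\kappa=(1+m^2)(2N+1)+1,\qquad\Theta=\frac1\kappa\sum_iv_it_i,\qquad\nu_\lambda(t)\propto\exp\Big(\frac{\kappa\Theta^2}2+\lambda\Theta+\sum_ib_it_i\Big).$$

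Note that $|\Theta|\le2$.

**Lemma 2.**

*(a) If $\sigma$ fixes $k$ carriers and any other tags, then $\log\nu_\lambda(t_i=a\mid\sigma)$ is $O(m/(k+1))$-Lipschitz in $\lambda$.*

*(b) If $|\lambda|\ge m^3/2$, the tag of weight $m$ and bias $0$ equals $\operatorname{sign}\lambda$ with probability above $0.99$.*

*(c) If $|\lambda|\le2m^3$, all conditioned marginals of $\nu_\lambda$ are at least $e^{-9m}$.*

*Proof.* Adjoin a real variable $\theta$, with joint weight $\exp(-\kappa\theta^2/2+(\kappa\Theta+\lambda)\theta+\sum_ib_it_i)$. The marginal of $t$ is $\nu_\lambda$. Given $\theta$, the tags are independent with fields $v_i\theta+b_i$. The log-density $\ell$ of $\theta$ given $\sigma$ satisfies

$$\ell''(\theta)=-\kappa+f(\theta)+m^2f(m\theta)-\sum_{i\text{ fixed}}v_i^2\operatorname{sech}^2(v_i\theta+b_i),$$

where $f(u)=\sum_{|l|\le mN}\operatorname{sech}^2(u+l/N)$. By unimodality, the corresponding sum over all integers is within 1 of the integral $2N$. Since the tails decay exponentially, we have $f\le2N+1$ everywhere, $f\ge2N-2$ for $|u|\le m/2$, and $f\le1$ for $|u|\ge2m$.

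(a) For $|\theta|\le2$, the fixed carriers give $\ell''\le-1-k\operatorname{sech}^23$. For $|\theta|\ge2$, we have $\ell''\le-1-2Nm^2\le-1-k$. The derivative to be bounded equals $\mathbb E[\theta\mid\sigma,t_i=a]-\mathbb E[\theta\mid\sigma]$. The log-likelihood of $t_i=a$ is $2m$-Lipschitz in $\theta$, so Lemma 1 applies.

(b) By symmetry take $\lambda>0$. With no condition, $\ell(\theta)-\lambda\theta$ is even and concave, with second derivative at least $-4m^2$ on $[-\frac12,\frac12]$. Hence $\ell'\ge m^3/4$ on $(-\infty,\frac12]$, and $\Pr(\theta<\frac14)\le e^{-m^3/16}$. Given $\theta\ge\frac14$, the tag is negative with probability at most $e^{-m/2}$.

(c) Given all other tags, the field on $t_i$ has size at most $4m$. □

### 5.2 Blocks of bits

Divide the bits into $2m+1$ blocks of size $B$. A block with sum $S$ has *position* $z=S/(\rho B)$, which lies on a lattice of spacing $\Delta=2/(\rho B)\le2\rho$. Each configuration of the block receives the weight

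$$\omega(S)=\exp\Big(\frac{S^2}{2B+4}-\beta S^4\Big),\qquad\beta=\frac1{(\rho B)^4}-\frac1{12B^3}.$$

In the pairwise case $\beta=0$. Let $\Omega(z)=2^{-B}\binom B{(B+S)/2}\omega(S)$ be the total weight of a position, up to a constant.

The binomial probability here lies between $e^{-BI(x)}/(B+1)$ and $e^{-BI(x)}$, where $x=\rho z$ and $I(x)=\sum_{j\ge1}x^{2j}/(2j(2j-1))$. For large $p$ and $|z|\le2D$ we have $Bx^6\le1$. Consequently

$$\log\Omega(z)\le-z^4\ \text{ for all }z,\qquad\log\Omega(z)\ge-z^4-O(m)\ \text{ for }|z|\le2D.\tag{3}$$

**Lemma 3.** *Give one block the weight $\omega(S)e^{uz}$ and fix any of its bits. Let $\zeta(u)$ be the mean of $z$. The following hold uniformly in $u$ and the condition.*

*(a) $z-\zeta(u)$ is tame, and $|\zeta(u)-\zeta(u')|\lesssim1+|u-u'|^{1/3}$.*

*(b) The log-marginals of a free bit have Lipschitz constant $\lesssim\rho$ in $u$.*

*Proof.* Suppose $B'$ bits are free and the fixed bits sum to $S_0$. Let $J$ count the positive free bits, so that $S=S_0+2J-B'$. Let $w(j)=\binom{B'}j\omega(S)e^{uz}$ be the weight of $J=j$.

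(a) For $0<j<B'$, the second difference of $\log\binom{B'}j$ is at most

$$-\frac1{j+1}-\frac1{B'-j+1}=-\frac{4(B'+2)}{(B'+2)^2-(S-S_0)^2}\le-\frac4{B+2}-\frac{4(S-S_0)^2}{(B+2)^3}.$$

That of $\log\omega$ is at most $4/(B+2)-48\beta S^2$. So the second difference of $\log w$ is at most $-\Delta^2(z-\bar z)^2$, where $\bar z=S_0/(\rho B)$ in the pairwise case and $\bar z=0$ otherwise.

Thus $\log w$ is concave in $z$, and its slope falls by at least $cd^3$ across any interval of length $d\ge1$, for an absolute $c>0$. It follows that the modes for $u$ and $u'$ are within $O(1+|u-u'|^{1/3})$ of each other. It also follows that, for $d\ge2$, the probability of lying at distance at least $d$ from a mode is at most $(B+1)e^{-cd^4/16}$. So the deviation from a mode is tame, and the mean is within $\lesssim1$ of that mode.

(b) By symmetry consider $y_i=1$. The derivative in $u$ is $\Delta(\mathbb E[J\mid y_i=1]-\mathbb EJ)$, which is nonnegative because conditioning reweights $J$ by $J$.

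Given $y_i=1$, the variable $J-1$ has weights $(j+1)w(j+1)$. The ratio of these to $w(j)e^{4j/(B+2)}$ is a constant times $(B'-j)\exp(-\beta[(S+2)^4-S^4])$, which is nonincreasing in $j$. Comparing means as in Lemma 1,

$$\mathbb E[J\mid y_i=1]-\mathbb EJ\le1+\frac4{B+2}\sup_u\operatorname{Var}J .$$

By (a), $\operatorname{Var}J\lesssim\Delta^{-2}$. The derivative is therefore $\lesssim\Delta+1/(B\Delta)\le3\rho$. □

### 5.3 The model

Index the blocks by the disjoint union of $V$ and $\{0,\dots,m\}$. For signs $s_j$, write $\bar s_j=(1+s_j)/2$ and set

$$H(s)=(2r-1)\bar s_0+2\sum_{l\in V}\bar s_l-4m\Big(\sum_{ll'\in E}\bar s_l\bar s_{l'}+\sum_{l\in V}\bar s_0\bar s_l\Big)+\sum_{j=1}^ms_{j-1}s_j .$$

This is a multilinear quadratic, integer-valued on signs, whose coefficients have absolute sum at most $m^4$. A maximizer pays no penalty, so it selects either index 0 or a maximum independent set. Hence every maximizer has $s_0=\dots=s_m=\alpha$, where $\alpha=-1$ if the graph has an independent set of size $r$, and $\alpha=1$ otherwise.

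Let $z$ now be the vector of block positions, and define

$$U(z)=2D^2\sum_jz_j^2+DH(z/D),\qquad\chi=m^3z_m/D,$$

$$\psi(t,y)\propto\nu_0(t)\,e^{U(z)+\chi\Theta}\prod_j\omega(S_j).$$

Then $\log\psi$ has degree four in the tags and bits, or degree two when $\beta=0$. Its monomials are the required factors. Given the bits, the tags have law $\nu_\chi$. Given the tags, the bits have law $\mu_\Theta$, where $\mu_\tau(y)\propto e^{U(z)+\tau\chi}\prod_j\omega(S_j)$.

### 5.4 From the model to players

We first show that the bits can be predicted without solving the graph problem. Norms below are maximum norms.

**Lemma 4.** *From any condition $\sigma$ one can compute, in polynomial time, a vector $z^*$ and a distribution for each free bit, with the following property. For every $|\tau|\le2$, under $\mu_\tau(\cdot\mid\sigma)$, the variable $\|z-z^*\|$ is tame and the computed distributions have log-error $\lesssim\rho$.*

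*Proof.* Up to a constant, $U+\tau\chi=\frac12z^TAz+g\cdot z$. The entries of $A$ and $g$ have size $\lesssim1$. The matrix $A$ does not depend on $\tau$, and is positive definite by diagonal dominance.

Adjoin $u=Az+g+\xi$, with independent $\xi\sim\mathcal N(0,A)$. Completing the square shows that, given $u$, the blocks are independent with weights $\omega(S_j)e^{u_jz_j}$. Let $\zeta_j$ be the mean function of block $j$ under $\sigma$, and put $\Phi(z)_j=\zeta_j((Az)_j)$. By Lemma 3(a), $\|z-\Phi(z)\|$ is tame, and for all vectors $z',z''$,

$$\|\Phi(z')-\Phi(z'')\|\le m^C\big(1+\|z'-z''\|^{1/3}\big)\le\tfrac12\|z'-z''\|+m^{C'}.$$

Let $z^*$ be the $m$-th iterate of $\Phi$ starting from 0. Since $\|z\|\le1/\rho\le2^m$, induction gives

$$\|z-z^*\|\le1+2\|z-\Phi(z)\|+2m^{C'}.$$

So $\|z-z^*\|$ is tame, and so is each $u_j-(Az^*)_j$. For a bit in block $j$, output its single-block marginal at field $(Az^*)_j$. Lemma 3(b) and $(\ast)$ bound the error. □

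Both players report for a carrier the product of this bit estimate and a tag estimate. Given $\sigma$ and the carrier's tag, the law of the bits is a mixture of the laws $\mu_\tau(\cdot\mid\sigma)$, so the bit estimate remains valid. It is enough to estimate the tags.

Let $\sigma$ fix $k$ carriers, and put $\phi(\lambda)=\nu_\lambda(t_i=a\mid\sigma)$. Then

$$P(t_i=a\mid\sigma)=\mathbb E_P[\phi(\chi)\mid\sigma].$$

**Many fixed carriers: $k\ge1/(\rho D^2)$.** Both players report $\phi(m^3z_m^*/D)$. By Lemma 2(a), $\log\phi$ has Lipschitz constant $\lesssim\rho$. By Lemma 4 and $(\ast)$, the error is $\lesssim\rho$.

**Few fixed carriers: $k<1/(\rho D^2)$.** Here $Q$ assumes $\alpha=1$ and $R$ assumes $\alpha=-1$. Let $W_\alpha$ be the set of positions within 1 of $\alpha D$. Give $(z_1,\dots,z_m)\in W_\alpha^m$ the weight

$$\prod_{j=1}^m\Omega(z_j)\exp\big(2D^2z_j^2+z_{j-1}z_j/D\big),\tag{4}$$

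and let $\pi_\alpha$ be the resulting law of $z_m$ when $z_0=\alpha D$. Put $\Lambda(\chi)=\mathbb E_{\nu_0}[e^{\chi\Theta}\mid\sigma]$. The player assuming $\alpha$ reports

$$\mathbb E_{\pi_\alpha}[\Lambda(\chi)\phi(\chi)]\,\big/\,\mathbb E_{\pi_\alpha}[\Lambda(\chi)].\tag{5}$$

We show in three steps that (5) is accurate when the assumption is correct.

(a) *Fixed bits have a small effect.* Under $P(\cdot\mid\sigma)$, the law of $z$ is proportional to

$$e^{U(z)}\,\Gamma(z)\,\Lambda(\chi)\prod_j\Omega(z_j),\tag{6}$$

where $\Gamma(z)$ is $2^k$ times the probability of the fixed bits given the block sums. Reveal those bits one at a time. Each contributes a factor within $(\max_j|S_j|+k)/(B-k)\le2\rho(\|z\|+1)$ of 1. Hence $\log\Gamma\le2k\rho(\|z\|+1)$ everywhere, and $|\log\Gamma|=O(k\rho D)$ when $\|z\|\le2D$. Also $|\log\Lambda|\le2|\chi|$.

(b) *The blocks encode a maximizer.* Let $s$ be the sign vector of $z$, and let $d=\|z-Ds\|$. Let $\mathcal E$ be the event that $s$ maximizes $H$ and $d\le1$. We have

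$$\sum_j(z_j^2-D^2)^2\ge D^2d^2,\qquad D|H(z/D)-H(s)|\le m^4(2d+d^2/D).$$

Subtract the constant $(2m+1)D^4$ from the logarithm of (6). By (3) and step (a), the result is at most

$$DH(s)-D^2d^2/2+O(m^3).$$

Outside $\mathcal E$ this is at most $D(\max H-1)+O(m^3)$. At the lattice point nearest to $D$ times a maximizer, the same log-weight is at least $D\max H-O(m^3)$. There are $e^{O(m^2)}$ lattice points, so $P(\mathcal E^c\mid\sigma)\le e^{-D/2}$. By Lemma 2(c), $\phi(\chi)\ge e^{-9m}$ on $\mathcal E$. Conditioning on $\mathcal E$ therefore changes the desired expectation by a factor $1+O(\rho)$.

(c) *The last block remembers only $\alpha$.* Under $\mu_0(\cdot\mid\mathcal E)$ and given $z_0$, the positions $z_1,\dots,z_m$ form the Markov chain (4). Each transition probability is proportional to a function of $z_j$ times $\exp((z_{j-1}-\alpha D)(z_j-\alpha D)/D)$. Any two rows of a transition kernel are thus within a factor $e^{4/D}\le2$, so each step at least halves total variation distance. The law of $z_m$ is within $2^{-m}$ of $\pi_\alpha$.

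Reweighting by $\Gamma$ adds $O(k\rho D)$ to this distance. On $W_\alpha$, $\chi$ ranges over an interval of length at most $2/m^2$, so reweighting both laws by $\Lambda$ increases the distance by at most a constant factor. By Lemma 2(a), $\phi$ varies over this interval by a factor $1+O(1/(k+1))$. The relative error of (5) is consequently

$$O\Big(\frac{k\rho D+2^{-m}}{k+1}+\rho\Big)\lesssim\rho .$$

The player who assumes the correct $\alpha$ therefore has error $\lesssim\rho$ under every condition. With no condition, (5) and Lemma 2(b) give the promised disagreement.

Finally, both players run in polynomial time. The functions $\zeta_j$ are ratios of sums of at most $B+1$ terms. The law $\pi_\alpha$ is computed by transfer matrices. The functions $\phi$ and $\Lambda$ are computed by dynamic programming over the integer $\sum_iv_it_i$. Polynomially many bits of precision make rounding errors negligible. Naming the accurate player reveals $\alpha$, which proves Theorem 4. □

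## 6 DISCUSSION AND FUTURE WORK

The results separate being accurate from being recognizably accurate. A player can have vanishing error on every conditioned marginal and still be computationally indistinguishable from an opponent who is almost certain of the wrong answer. The conditional game tolerates, up to a constant, as much error as any efficient deterministic rule based on queries and evaluations. Randomness raises the tolerance from $1/n$ to about $1/\sqrt n$. Theorem 1 achieves this by fixing the disputed variable and then following a preset order, so adaptive choice of variables does not improve the worst-case threshold.

Three limits should be noted. The bounds are worst-case, and do not conflict with the good performance reported in [1] on small models. Theorem 2 concerns evaluations only, since with explicit inputs standard derandomization conjectures would make Theorem 1 deterministic. We also assume accuracy only on conditioned versions of the given model, which is the interface that the conditional game uses.

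For pairwise models we have not determined the threshold. Error $n^{-1/2}$ is tractable and error $n^{-1/4+\gamma}$ is NP-hard. Our pairwise blocks are larger because they must obtain their quartic term from entropy. It would be interesting to know whether a referee can exploit pairwise structure, or bounded degree, to tolerate more error than importance sampling does.
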